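# Multi-Swap $k$-Means++ Needs $\Omega(k^3)$ Steps to Reach Ratio 10.48 in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Beretta, Cohen-Addad, Lattanzi and Parotsidis (NeurIPS 2023) follow $k$-means++ seeding with local search steps that $D^2$-sample $p$ input points and keep the best $k$ centers. They prove an approximation ratio below $10.48$, but their analysis needs $p\ge1560$ and allows $O(k^p\log\log k)$ steps. We determine the right number of steps. For every constant $p$ we construct high-dimensional instances on which this algorithm, started from its own seeding, stays above $10.49$ times the optimum for $\Omega(k^3)$ steps. On other instances it stays above $11.46$ times the optimum for $\Omega(k^2)$ steps, and forever if $p=1$. These bounds hold with probability $1-e^{-\Omega(k)}$. Conversely, for every sufficiently large constant $p$, we show that $O(k^3)$ steps reach ratio $10.48$ on every input with probability $0.99$.

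## 1 Introduction

The Euclidean $k$-means problem asks for $k$ centers that minimize the sum of squared distances from the input points to their nearest centers. The usual way to initialize it is $k$-means++ [AV07], which is an $O(\log k)$-approximation in expectation. Lattanzi and Sohler [LS19] reached a constant ratio by then repeatedly sampling one point and swapping it in when this helps.

Beretta et al. [BCLP23] sample $p$ points per step. They bound the ratio of this multi-swap local search (MSLS) by about $26.64$ for $p=1$, and by a quantity that tends to $6+2\sqrt5\approx10.472$ as $p$ grows. Their guarantee drops below $10.48$ at $p=1560$, and their proof takes $O(k^p\log\log k)$ steps. They close by asking for a running time of $\widetilde O(ndk)$ at fixed accuracy, and suggest avoiding the exhaustive search for the centers to remove.

We ask how many steps are really needed. A bad local optimum does not answer this, because the algorithm chooses its own starting point and may never visit it. Moreover, a lower bound polynomial in $k$ calls for many bad regions at once. Some of them will be repaired by chance, and each repair frees centers that could set off further repairs.

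**Our Contributions.** Throughout, $p$ is a constant.

- We show that MSLS needs $\Omega(k^3)$ steps in the worst case to reach any fixed ratio below $10.5$, and $\Omega(k^2)$ steps to reach any fixed ratio below $8+2\sqrt3\approx11.46$ (Corollary 6). The bounds count steps only, so a faster search for the centers to remove does not affect them. They fail with probability $e^{-\Omega(k)}$, so polynomially many restarts do not help either.
- We show that $O(k^3)$ steps suffice for any fixed ratio above $6+2\sqrt5$, once $p$ is large enough (Theorem 11). Thus the exponent for ratio $10.48$ can be lowered from $1560$ to $3$, and no further.
- For $p=1$ the bound of $11.46$ holds after any number of steps. Hence MSLS with large $p$ has a strictly better worst-case ratio than the algorithm of [LS19], although for a ratio below $11.46$ it needs quadratically many steps.
- The lower bounds follow from a general theorem. It turns any finite configuration that resists $s$ new points into instances that attract the algorithm and hold it for $\Omega(k^{s+1})$ steps (Theorem 4).

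Our instances have $O(k)$ points in dimension $O(k)$, with large hidden constants. The results concern MSLS as defined in Section 3 of [BCLP23]. They do not cover that paper's $(9+\varepsilon)$-approximation, its greedy removal heuristic, or postprocessing by Lloyd's algorithm.

**Additional Related Work.** Kanungo et al. [KMN+04] proved that swap-based local search with arbitrary centers achieves $9+\varepsilon$, and gave a lattice example of a local optimum with ratio $9-\varepsilon$. We use a biregular variant of that example, as well as their reassignment argument. Our star gadgets are modeled on the tight $k$-median example of Arya et al. [AGK+04]. Both examples assume an adversarial start.

To steer the algorithm we make it imitate reverse greedy. The idea of misleading reverse greedy with layers of increasing weight is due to Chrobak, Kenyon and Young [CKY06], who used a graph metric. Putting a price on centers is the Lagrangian viewpoint of Jain and Vazirani [JV01].

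Choo et al. [CGPR20] showed that $\varepsilon k$ single-swap steps already give a very large constant ratio. Huang et al. [HFH+23] analyzed another sampled multi-swap algorithm. Lower bounds for the seeding alone appear in [AV07, BR13, Red26]. We know of no earlier superlinear lower bound on the number of steps of MSLS. Much better ratios are possible by other methods, such as $3+\ln2+\varepsilon$ by dual fitting [ACC+26].

## 2 Preliminaries

**Notation.** The input $P$ is a finite multiset. We also view it as a set with positive rational weights $w(\cdot)$, which become multiplicities after scaling. For a set of centers $S$, let $S[x]$ be a nearest center to $x$, let $d(x,S)=\|x-S[x]\|$, and let $\mathrm{cost}(Y,S)=\sum_{x\in Y}w(x)\,d(x,S)^2$. We write $\mathrm{OPT}_k(P)$, or $\mathrm{OPT}$, for the least cost of $k$ arbitrary centers. We write $S+x$ and $S-x$ for insertion and deletion, and define

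$$\mathrm{loss}(c,S)=\mathrm{cost}(P,S-c)-\mathrm{cost}(P,S).$$

The cost is *supermodular*: $\mathrm{loss}(c,S)\ge\mathrm{loss}(c,S')$ whenever $c\in S\subseteq S'$. We set $\eta=1+\sqrt5$, so that $\eta^2=2\eta+4=6+2\sqrt5$.

**The Algorithm.** The $D^2$ distribution picks a point with probability proportional to its current cost. Seeding picks a first center in proportion to weight, and then $k-1$ more by $D^2$-sampling. A *step* of MSLS draws $q_1,\dots,q_p$ independently from the $D^2$ distribution of the current set $S$. It then replaces $S$ by a cheapest $k$-subset of $S\cup\{q_1,\dots,q_p\}$. Ties may be broken arbitrarily.

We need three standard facts.

**Lemma 1** (folklore). *If $O$ has mean $o$ and total weight $n$, then $\mathrm{cost}(O,z)=\mathrm{cost}(O,o)+n\|z-o\|^2$ for every $z$.*

Fix $\delta\in(0,1/2]$, and let $O$ be an optimal cluster with $V=\mathrm{cost}(O,o)$. Its *core* consists of the points $q\in O$ with $n\|q-o\|^2\le(1+\delta)^2V$. By Lemma 1, these satisfy $\mathrm{cost}(O,q)\le(2+3\delta)V$.

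**Lemma 2** ([BCLP23, Lemma 2]). *If $\mathrm{cost}(O,S)>(2+3\delta)V$, then the core carries an $\Omega_\delta(1)$ fraction of $\mathrm{cost}(O,S)$.*

**Lemma 3** (after [KMN+04]). *Let $O$ be a weighted set with mean $o$, and draw $y\in O$ in proportion to weight. For every point $z$,*

$$\mathrm{cost}(O,S[o])-\mathrm{cost}(O,S)\;\le\;\mathbb E_y\,\mathrm{cost}(O,S[y])-\mathrm{cost}(O,S)\;\le\;\frac{\mathrm{cost}(O,S)}{\eta}+(\eta+2)\,\mathrm{cost}(O,z).$$

*Proof.* The first inequality follows from Lemma 1. Put $u_x=x-o$ and $v_x=S[x]-x$. By Lemma 1, the middle expression equals $\sum_xw(x)\big(2\|u_x\|^2+2\langle u_x,v_x\rangle\big)$. Now use $2\langle u,v\rangle\le\eta\|u\|^2+\|v\|^2/\eta$ and $\mathrm{cost}(O,o)\le\mathrm{cost}(O,z)$. ∎

## 3 Lower Bounds for Multi-Swap $k$-Means++

An *$s$-trap* consists of a finite weighted set $X$, a subset $C\subsetneq X$ with $|C|\ge2$, and a price $\lambda>0$. With costs measured on $X$, it must satisfy:

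- **(T1)** $\mathrm{loss}(z,C+z)<\lambda$ for every $z\in X\setminus C$;
- **(T2)** $\mathrm{loss}(c,C\cup I)>\lambda$ for every $c\in C$ and every $I\subseteq X\setminus C$ with $|I|\le s$.

In words, no new point is worth its price, while every old center is worth its price even after $s$ points are added. The *ratio* of the trap is $\mathrm{cost}(X,C)/\mathrm{OPT}_{|C|}(X)$.

**Theorem 4.** *Fix $p,s\ge1$, $\varepsilon>0$ and an $s$-trap of ratio $\rho$. There is $\kappa>0$ such that for every large enough $k$ there is an instance with $O(k)$ points in dimension $O(k)$ with the following property. With probability at least $1-e^{-\kappa k}$, the cost of MSLS is at least $(\rho-\varepsilon)\mathrm{OPT}$ throughout the first $\kappa k^{s+1}$ steps. If $p\le s$, this holds throughout the entire run.*

**Lemma 5.** *For all $s\ge1$, $a\in[1+\sqrt3,\,1+\sqrt5)$ and $\varepsilon>0$, there is an $s$-trap of ratio at least $a^2+(1+1/s)(4+2a-a^2)-\varepsilon$.*

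The proof of Lemma 5 is in the supplementary material. Taking $(s,a)=(1,1+\sqrt3)$, then $(s,a)=(2,3)$, and then $s=p$ with $a\to1+\sqrt5$ gives the following.

**Corollary 6.** *Fix $p\ge1$ and $\varepsilon>0$. For every large enough $k$, each statement below holds on some instance with probability $1-e^{-\Omega(k)}$.*

1. *MSLS has ratio at least $8+2\sqrt3-\varepsilon$ for $\Omega(k^2)$ steps, and forever if $p=1$.*
2. *MSLS has ratio at least $10.5-\varepsilon$ for $\Omega(k^3)$ steps, and forever if $p\le2$.*
3. *MSLS has ratio at least $6+2\sqrt5-\varepsilon$ forever.*

### 3.1 Analysis of the Lower Bound

The instance contains $\Theta(k)$ copies of the trap and many heavy isolated points. Seeding takes so long to cover the heavy points that it picks almost every other point along the way. Local search then covers the remaining heavy points and pays for them by deleting the cheapest centers. The next lemma arranges for those deletions to end at $C$. Its proof is also deferred.

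**Lemma 7.** *Given an $s$-trap of ratio $\rho$ and $\varepsilon>0$, there is an $s$-trap $(X,C,\lambda)$ of ratio at least $\rho-\varepsilon$, with rational $\lambda$, inside the ball of radius $\sqrt2$ about the origin. It has a partition into layers $Z_0,\dots,Z_L,Z_{L+1}=C$ and thresholds $\tau_0,\dots,\tau_L\le\lambda$ such that, for each $j\le L$:*

- *(a) every $z$ in a layer above $j$ has $\mathrm{loss}(z,X)\ge\tau_j$;*
- *(b) if $A\subseteq X$ contains all layers above $j$ and $h\in A\cap Z_j$, then $\mathrm{loss}(h,A)<\tau_j$.*

Fix such a trap, and let $n_0$ be its number of distinct points. By (T1), there is $\gamma>0$ such that $\mathrm{loss}(z,C+z)\le\lambda-\gamma$ for all $z\in X\setminus C$.

**The instance.** We will choose constants $\alpha\in(0,1)$, $\Lambda>\lambda$ and $N_0$, in this order. Place $Q$ copies of $X\times\{3\}$ in mutually orthogonal subspaces. In further coordinates, add $N+M$ standard unit vectors, which we call *vertices*. Of these, $N\ge N_0Q$ form the *pump* and have weight $\Lambda/2$. The other $M=(n_0+1)Q$ form the *bank* and have weight $\lambda/2$. Set

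$$u=\lceil\alpha Q\rceil,\qquad k=N+M+|C|Q-u.$$

Every large $k$ arises in this way with $Q=\Theta(k)$, by adjusting $N$. The number of points, counted with multiplicity, and the dimension are $O(k)$.

Squared distances are at most $8$ within a copy and equal to $2$ between vertices. They lie in $[10,12]$ between a copy and a vertex, and in $[18,22]$ between different copies. By counting, every set $S$ of at least $k-1$ distinct input points contains a bank vertex. So the cost of such a set splits into independent parts:

- A pump vertex outside $S$ costs $\Lambda$, and a bank vertex outside $S$ costs $\lambda$.
- Copy $b$ costs $f(S_b)$, where $S_b\subseteq X$ is its set of centers. Here $f(A)=\mathrm{cost}(X,A)$ for $A\ne\emptyset$, and $F:=f(\emptyset)$ is the cost of serving a copy from a vertex.

The function $f$ is nonincreasing and supermodular.

Let $v(S)$ be the number of vertices outside $S$. Define the *reduced cost*

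$$\Phi(S)=\sum_bf(S_b)+\lambda v(S)\;\le\;\mathrm{cost}(P,S).$$

Put $\Psi(A)=f(A)+\lambda|A|$ and $\Phi_0=Qf(C)+\lambda u$. When $|S|=k$,

$$v(S)=u+\sum_b\big(|S_b|-|C|\big),\qquad \Phi(S)=\Phi_0+\sum_b\big(\Psi(S_b)-\Psi(C)\big).\tag{1}$$

**Observation 8.** *A step keeps every pump vertex in $S\cup\{q_1,\dots,q_p\}$, and it minimizes $\Phi$ among the $k$-subsets of that set.*

Indeed, exchanging a bank vertex for an omitted pump vertex lowers the cost and leaves $\Phi$ unchanged. On the subsets that contain all available pump vertices, the cost and $\Phi$ differ by a constant.

Call $S$ *$\xi$-trapped* if $S_b=C$ for all but at most $\xi Q$ copies. The theorem rests on two lemmas.

**Lemma 9.** *For every $\xi\in(0,\alpha/(2|C|+2)]$ there are $\Lambda$ and $N_0$ such that MSLS reaches a $\xi$-trapped set with probability $1-e^{-\Omega(Q)}$.*

**Lemma 10.** *There are $\xi\in(0,\alpha/(2|C|+2)]$ and $\kappa'>0$, independent of $\Lambda$ and $N_0$, with the following property. From any $\xi$-trapped set, with probability $1-e^{-\Omega(Q)}$, the cost stays at least $\Phi_0-\Psi(C)u/(2|C|)$ for $\kappa'Q^{s+1}$ steps, and forever if $p\le s$.*

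*Proof of Theorem 4.* Open all but $u$ bank vertices, the whole pump, and $|C|$ optimal centers in each copy. This shows $\mathrm{OPT}\le Q\cdot\mathrm{OPT}_{|C|}(X)+\lambda u$. Apply Lemma 10 from the first $\xi$-trapped set, which Lemma 9 provides. The cost never increases, so the bound also covers all earlier steps. The ratio is therefore at least

$$\frac{Qf(C)-\Psi(C)u/(2|C|)}{Q\cdot\mathrm{OPT}_{|C|}(X)+\lambda u}.$$

For small $\alpha$ and large $Q$ this is at least $\rho-2\varepsilon$. Rescaling $\varepsilon$ finishes the proof. ∎

It remains to prove the two lemmas.

*Proof of Lemma 9.* Choose $\Lambda$ so large that

$$\frac{QF+\lambda M}{\Lambda u/2}\le\frac{\xi Q}{16pM}.\tag{2}$$

**Seeding.** There are at most $2M$ points outside the pump, and seeding leaves $n_0Q-|C|Q+u\le M$ points unchosen. All weights and all nonzero distances lie between positive constants that do not depend on $N_0$. So there is $\theta>0$, independent of $N_0$, such that when $t$ points are unchosen, each is picked with probability at least $\theta/t$.

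A fixed set of $r=\lceil\xi Q/4\rceil$ points is thus avoided entirely with probability at most

$$\exp\Big(-\theta r\sum_{t=M+1}^N\frac1t\Big)\le\Big(\frac{M+1}{N+1}\Big)^{\theta r}.$$

Take a union bound over at most $4^M$ such sets outside the pump, and make $N_0$ large. With probability at least $1-e^{-Q}$, seeding omits at most $\xi Q/4$ points outside the pump. Assume that this happens.

**Removing the layers.** Initially, a copy is *clean* if all its points are centers. It stops being clean when a sample falls in it. We divide the steps into stages $0,\dots,L$. Stage $j$ ends with the first step after which at most $p$ clean copies have a center in $Z_j$. At that moment those copies stop being clean, and so do the at most $p$ copies that lost a center in that step.

We maintain the following invariant: before each step of stage $j$, every clean copy has all layers above $j$ as centers, and no center below $j$.

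Consider a step that does not end stage $j$. Afterwards, more than $p$ clean copies have a center in $Z_j$, so one of them lost nothing in this step. By Lemma 7(b), it has a center $h$ of loss less than $\tau_j$. Suppose the step removed a bank vertex or a point in a layer above $j$. Putting that point back in place of $h$ would save at least $\tau_j$, by Lemma 7(a) and supermodularity, and would cost less than $\tau_j$. This contradicts the optimality of the step. So the invariant holds, and bank vertices are removed only in the $L+1$ steps that end a stage.

**The stages finish.** Suppose that stage $L$ has not ended and that at most $\xi Q/4$ samples have fallen outside the pump. Then at most $\xi Q/2+2p(L+1)\le\xi Q$ copies are not clean, and at most $\xi Q$ bank vertices are outside $S$. Clean copies contain $C$. By (1), at least $u-(|C|+1)\xi Q\ge u/2$ pump vertices are outside $S$. By (2), each sample of the next step falls outside the pump with probability at most $\xi Q/(16pM)$.

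The first $2M$ steps draw $2pM$ samples. By a Chernoff bound, with probability $1-e^{-\Omega(Q)}$, at most $\xi Q/4$ of those drawn until stage $L$ ends fall outside the pump. In that event stage $L$ ends within $2M$ steps. Otherwise more than $M$ steps would each add a pump vertex permanently, by Observation 8, whereas at most $M$ were missing. When stage $L$ ends, at most $\xi Q$ copies are not clean, and each clean copy has $S_b=C$. ∎

For Lemma 10, the danger is that a repaired copy releases centers, which then help to repair other copies. We show that released centers move to vertices so quickly that they seldom interact with a second sample.

*Proof of Lemma 10.* In a step from $S$, call the sample $q_i$ *active* if some $(k-1)$-subset $T$ of $S\cup\{q_j:j\ne i\}$ satisfies

$$\Phi(T)\le\Phi(S)+\lambda-\gamma.$$

This event depends only on $S$ and on the other samples. A step *marks* each copy in which an active sample falls. It *overloads* each copy in which more than $s$ samples fall. A copy is *wild* if $S_b\neq C$ at the start, if it has been overloaded, or if it has been marked in two different steps.

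**Copies that are not wild.** We claim that such a copy has $S_b=C\cup I$ with $|I|\le s$, and that $I=\emptyset$ unless the copy has been marked. We argue by induction. Consider a step from $S$ to $S'$ after which copy $b$ is not wild.

If $I$ contains a point $z$ before the step, then $T=S-z$ shows that every sample is active. The copy was marked earlier and is not wild, so it receives no sample. If instead $I=\emptyset$, the copy receives at most $s$ samples. In both cases, the points available in the copy are $C\cup I'$ for some $I'$ with $|I'|\le s$.

If the step dropped some $c\in C$, then (T2) and supermodularity show that putting $c$ back in place of a bank vertex lowers $\Phi$. This contradicts Observation 8, so $C\subseteq S'_b$. Finally, if a sample $q_i$ in this copy is kept, then $T=S'-q_i$ shows that $q_i$ is active, and the copy is marked. This proves the claim.

By (T1) and supermodularity, $\Psi(S_b)\ge\Psi(C)$ for copies that are not wild. If there are $W$ wild copies, (1) gives

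$$\Phi(S)\ge\Phi_0-W\,\Psi(C),\qquad v(S)\ge u-W|C|.\tag{3}$$

**One step.** Call a step *productive* if it lowers $\Phi$ by at least $\gamma$. Call it *eventful* if it is productive or marks a copy. Condition on the past, and assume $W\le u/(2|C|)$, so that $v(S)\ge u/2$. Let $D=\mathrm{cost}(P,S)\ge\lambda u/2$. Let $\pi$ be the probability that $q_i$ is active, which is the same for every $i$.

A given copy is marked with probability at most $p\pi F/D$. On the other hand, suppose that $q_1$ is active with witness $T$, and that $q_1$ is a vertex outside $S\cup\{q_2,\dots,q_p\}$. Then $\Phi(T+q_1)\le\Phi(S)-\gamma$, so the step is productive. There are at least $u/2-p\ge u/4$ such vertices, each of cost at least $\lambda$. Hence the step is productive with probability at least $\pi\lambda u/(4D)$. With $K=4pF/(\lambda\alpha)$, we obtain

$$\Pr[\text{a given copy is marked}]\le\frac KQ\,\Pr[\text{the step is productive}].$$

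Consequently, given that the step is eventful, it is productive with probability at least $1/(1+K)$. Under the same condition, it marks one of $m$ given copies with probability at most $Km/Q$.

Also, the step overloads some copy with probability at most

$$Q\,2^p\Big(\frac{2F}{\lambda u}\Big)^{s+1}\le K'Q^{-s},$$

for a constant $K'$. This probability is zero if $p\le s$.

**Many steps.** Let $\Psi_{\max}=F+\lambda n_0$, which bounds $\Psi$. Choose $\beta>0$ and then $\xi>0$ so small that $\xi\le\alpha/(2|C|+2)$ and

$$2\xi+p\beta\le\frac{\alpha}{2|C|},\qquad 2Kp^2\beta\,\Psi_{\max}\le\frac{\gamma}{8(1+K)},\qquad 3\xi\,\Psi_{\max}\le\frac{\gamma\beta}{16(1+K)}.$$

Set $J=\lfloor\beta Q\rfloor\ge\beta Q/2$ and $\kappa'=\xi/(2pK')$. Stop the process after $J$ eventful steps, after more than $\xi Q/p$ overloading steps, or after $\kappa'Q^{s+1}$ steps, whichever comes first. If $p\le s$, omit the last limit.

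Before each step up to the stop, at most $pJ$ copies have been marked, and $W\le2\xi Q+pJ\le u/(2|C|)$. So the one-step estimates apply. By comparison with binomial variables, each of the following events has probability $e^{-\Omega(Q)}$:

- more than $\xi Q/p$ steps overload a copy;
- there are $J$ eventful steps, and fewer than $J/(2(1+K))$ of them are productive;
- more than $2Kp\beta J$ steps mark a copy that was marked before.

Suppose none of them occurs, and yet there are $J$ eventful steps. Then $W\le2\xi Q+2Kp^2\beta J$ at the end. The reduced cost starts at no more than $\Phi_0+\xi Q\,\Psi_{\max}$ and never increases. By (3),

$$\frac{\gamma J}{2(1+K)}\le\Psi_{\max}\big(3\xi Q+2Kp^2\beta J\big)\le\frac{\gamma J}{4(1+K)},$$

which is a contradiction. So only the limit on the number of steps can stop the process, and $W\le u/(2|C|)$ throughout. The lemma follows from (3). ∎

## 4 A Matching Upper Bound on the Number of Steps

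**Theorem 11.** *For every $\varepsilon>0$ there is $p_0$ such that, for every $p\ge p_0$ and every input, MSLS has cost at most $(6+2\sqrt5+\varepsilon)\mathrm{OPT}$ after $O_\varepsilon(k^3)$ steps, with probability at least $0.99$.*

**Corollary 12.** *Fix a ratio strictly between $6+2\sqrt5$ and $10.5$, such as $10.48$. For every large enough constant $p$, the worst-case number of steps that MSLS needs to reach this ratio with probability $0.99$ is $\Theta(k^3)$.*

We may assume $\mathrm{OPT}>0$, since otherwise the seeding is optimal. Write $\mathrm{ALG}$ for the current cost.

**Lemma 13.** *If $p\ge p_0(\varepsilon)$ and $\mathrm{ALG}>(\eta^2+\varepsilon)\mathrm{OPT}$, then with probability $\Omega_\varepsilon(1/k^2)$ a step lowers the cost by $\Omega_\varepsilon(\mathrm{ALG}/k)$.*

*Proof of Theorem 11.* The expected ratio after seeding is $O(\log k)$ [AV07]. While the ratio exceeds $500$, a single-swap step multiplies the cost by at most $1-1/(100k)$ with probability at least $1/1000$ [LS19, Lemma 3]. A step of MSLS does at least as well as the best single swap with $q_1$. So the ratio falls to $500$ within $O(k\log(2k))$ steps, with probability at least $0.999$.

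From there, $O_\varepsilon(k)$ of the improvements in Lemma 13 suffice. They take $O_\varepsilon(k^3)$ steps in expectation, and Markov's inequality completes the proof. ∎

**Charging centers to clusters.** The analysis in [BCLP23] never removes a center that is nearest to more than $p$ optimal centers, and loses a factor $1+1/p$ as a result. We instead fix a price $\lambda$ and let the optimal clusters pay for all centers. Suppose a cluster loses $\ell$ when a certain center is removed, and the benefit of giving this cluster its own center falls short of $\lambda$ by $\sigma$. Its payment to that center is

$$\mathrm{pay}(\ell,\sigma)=\min(\ell,\sigma)+(\lambda-3\sigma)^+\frac{e}{\lambda+3e},\qquad\text{where } e=\min\big((\ell-\sigma)^+,\lambda\big).$$

The next two lemmas are proved in the supplementary material. The first says that a center which survives all swaps of size three collects the full price. The second bounds what a cluster spends.

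**Lemma 14.** *Let $(\ell_i,\sigma_i)$ be at least four pairs of nonnegative numbers. If $\sum_{i\notin G}\ell_i+\sum_{i\in G}\sigma_i\ge\lambda$ for every index set $G$ with $|G|\le3$, then $\sum_i\mathrm{pay}(\ell_i,\sigma_i)\ge\lambda$.*

**Lemma 15.** *Let $O$ have mean $o$, and let $|S|\ge2$. Put $V=\mathrm{cost}(O,o)$, $A=\mathrm{cost}(O,S)$ and $\ell_c=\mathrm{cost}(O,S-c)-A$. If $\sigma\ge0$ and $\lambda-\sigma\le(A-2V)^+$, then*

$$\sum_{c\in S}\mathrm{pay}(\ell_c,\sigma)\le\sigma+A/\eta+(\eta+2)V.$$

*Proof of Lemma 13.* Fix a small $\delta=\delta(\varepsilon)\le1/2$, and let $p_0=\lceil3/\delta\rceil$. Let $S$ be the current centers. For an optimal cluster $O$ with mean $o$, put

$$A_O=\mathrm{cost}(O,S),\qquad V_O=\mathrm{cost}(O,o),\qquad g_O=\big(A_O-(2+3\delta)V_O-\delta\,\mathrm{ALG}/k\big)^+.$$

Let $G$ be a set of optimal clusters and let $R\subseteq S$. Define $\mathrm{Reassign}(G,R)$ as the increase in the cost of the points outside $G$ when $R$ is removed. Call $(G,R)$ *winning* if all of the following hold:

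- $1\le|G|=|R|\le p_0$, and $g_O>0$ for all $O\in G$;
- either $|G|\le3$, or $A_O\ge\delta^2\mathrm{ALG}$ for all $O\in G$;
- $\mathrm{Reassign}(G,R)<\sum_{O\in G}g_O$.

If the samples hit the core of every cluster in a winning pair, the step saves at least $\delta\,\mathrm{ALG}/k$. Call a cluster *good* if it belongs to a winning pair.

Suppose the good clusters cost at least $\delta\,\mathrm{ALG}$ in total. By Lemma 2, $q_1$ falls in the core of a good cluster with probability $\Omega_\delta(1)$. The next samples complete its winning pair with probability $\Omega_\delta(1/k^2)$: either at most two more clusters are needed, each of cost at least $\delta\,\mathrm{ALG}/k$, or each needed cluster costs at least $\delta^2\mathrm{ALG}$. This gives the lemma.

So assume the good clusters cost less than $\delta\,\mathrm{ALG}$. Let $\hat g_O=0$ for good clusters and $\hat g_O=g_O$ otherwise. We will prove

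$$\sum_O\hat g_O\le B+4\delta\,\mathrm{ALG},\qquad\text{where } B=\mathrm{ALG}/\eta+(\eta+2)\mathrm{OPT}.\tag{4}$$

Since $\mathrm{ALG}\le\sum_O\hat g_O+(2+3\delta)\mathrm{OPT}+2\delta\,\mathrm{ALG}$, inequality (4) gives

$$(1-1/\eta-6\delta)\,\mathrm{ALG}\le(\eta+4+3\delta)\,\mathrm{OPT}.$$

Because $(\eta+4)/(1-1/\eta)=\eta^2$, this contradicts the hypothesis for small $\delta$.

To prove (4), say that $S[o]$ *captures* $O$. Let $\mathcal L$ be the set of *lonely* centers, those that capture no cluster. Let $\mathrm{Re}(c)\ge0$ be the extra cost of sending each point served by $c$ to the center that captures its optimal cluster. Lemma 3 gives $\sum_c\mathrm{Re}(c)\le B\le\mathrm{ALG}$. If $G$ contains every cluster captured by $R$, then $\mathrm{Reassign}(G,R)\le\sum_{c\in R}\mathrm{Re}(c)$.

**Few lonely centers: $|\mathcal L|<2/\delta$.** For each center $c$ that captures a nonempty set $G_c$, reserve a set $\mathcal L_c$ of $|G_c|-1$ lonely centers. These sets can be chosen to partition $\mathcal L$.

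Fewer than $4/\delta$ clusters lie in groups with $|G_c|\ge2$. Among these clusters, reset $\hat g_O$ to zero whenever $A_O<\delta^2\mathrm{ALG}$. This lowers the sum by at most $4\delta\,\mathrm{ALG}$.

If every cluster in $G_c$ still has $\hat g_O>0$, consider the pair $(G_c,\mathcal L_c+c)$. Otherwise, pair the clusters of $G_c$ that have $\hat g_O>0$ with distinct centers of $\mathcal L_c$, one each. All these pairs meet the first two conditions for winning. They contain no good cluster, so they fail the third. In either case,

$$\sum_{O\in G_c}\hat g_O\le\sum_{c'\in\mathcal L_c+c}\mathrm{Re}(c').$$

Summing over $c$ proves (4).

**Many lonely centers: $|\mathcal L|\ge2/\delta$.** Here $k>4$. Let $l_1,l_2$ be the two centers of $S$ whose joint removal is cheapest, and let $2\lambda>0$ be the resulting increase in cost. Comparing with the two lonely centers of least $\mathrm{Re}$ shows that $2\lambda\le\delta\,\mathrm{ALG}$. By supermodularity, we may assume $\mathrm{loss}(l_1,S)\le\lambda$. Put

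$$S'=S-l_1-l_2,\qquad \sigma_O=\lambda-\hat g_O,\qquad \ell_{O,c}=\mathrm{cost}(O,S'-c)-\mathrm{cost}(O,S').$$

When $\hat g_O>0$, the pair $(\{O\},\{l_1\})$ is not winning. Hence $\sigma_O\ge0$ for every $O$.

We check the hypothesis of Lemma 14 for each $c\in S'$. For $G=\emptyset$, the choice of $l_1,l_2$ gives

$$\sum_O\ell_{O,c}=\mathrm{loss}(c,S')\ge\mathrm{loss}(c,S-l_1)\ge2\lambda-\lambda=\lambda.$$

If some $O\in G$ has $\hat g_O=0$, then $\sigma_O=\lambda$ and the inequality is immediate. Otherwise, let $R$ consist of $c$ and the first $|G|-1$ of $l_1,l_2$. The pair $(G,R)$ is not winning. Removing $c$ last and using supermodularity, we get

$$\sum_{O\in G}\hat g_O\le\mathrm{Reassign}(G,R)\le(|G|-1)\lambda+\sum_{O\notin G}\ell_{O,c}.$$

This rearranges to the required inequality.

Now apply Lemma 14 to each center of $S'$, and Lemma 15 to each cluster with the centers $S'$:

$$(k-2)\lambda\le\sum_O\sum_{c\in S'}\mathrm{pay}(\ell_{O,c},\sigma_O)\le k\lambda-\sum_O\hat g_O+\frac{\mathrm{ALG}+2\lambda}{\eta}+(\eta+2)\mathrm{OPT}.$$

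Since $2\lambda\le\delta\,\mathrm{ALG}$, this proves (4). ∎

## Conclusion and Future Directions

For large constant $p$, MSLS needs $\Theta(k^3)$ steps in the worst case to reach the ratio $10.48$. The bottleneck is the wait for three independent samples to fall in the same place, and a faster choice of the centers to remove does not shorten that wait. We have not determined the exact ratios attainable with $o(k^2)$ or $o(k^3)$ steps. It would also be interesting to know whether similar lower bounds hold in fixed dimension.

# Supplementary Material

## Proofs from Section 3

*Proof of Lemma 5.* We combine *blocks*, in which $C$ has too many centers, with *stars*, in which it has too few. For a large integer $r$, set

$$\lambda=(r-s)(2a+2)-1,\qquad t=\Big\lfloor\frac{\lambda-3}{a^2-2}\Big\rfloor,\qquad b=a+1.$$

Since $a<1+\sqrt5$, we have $2a+2>a^2-2$. Hence $t>r$ for large $r$.

**Blocks.** Work in $\mathbb R^{t+r-1}$. For each $r$-set $U$ of coordinates, put the point $c_U=b\mathbf 1_U$ in $C$. For each $(r-1)$-set $T$ and each $i\notin T$, create a *client* $x_{T,i}=b\mathbf 1_T+e_i$ of weight $1$. If there are $E$ clients, then there are $E/r$ sets $U$ and $E/t$ sets $T$. We have

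$$\|x_{T,i}-c_U\|^2=b^2|T\triangle U|+1-2b\,[i\in U].$$

This equals $a^2$ for $U=T+i$, and is at least $b^2+1=a^2+2a+2$ otherwise. Distinct clients with the same $T$ are at squared distance $2$. For $T\neq T'$,

$$\|x_{T,i}-x_{T',i'}\|^2=b^2|T\triangle T'|+\|e_i-e_{i'}\|^2-2b\big([i\in T']+[i'\in T]\big)\ge2a^2.$$

For the inequality, note that $i\ne i'$ whenever one of the brackets is nonzero, and that $2b^2+2-4b=2a^2$. Also, $2a^2\ge b^2+1$ because $a\ge1+\sqrt3$.

Adding a client to $C$ therefore saves $a^2+(t-1)(a^2-2)\le\lambda-1$, which gives (T1). The $r$ clients served by $c_U$ have distinct sets $T$. At least $r-s$ of them share their set with no point of $I$. Each of these loses at least $2a+2$ when $c_U$ is removed. The total is at least $\lambda+1$, which gives (T2).

**Stars.** A star has one point of $C$ at the center of a regular simplex. The $s+1$ vertices of the simplex, its *leaves*, are at distance $1$ from the center. Each leaf has a rational weight $w\in[\lambda-1,\lambda)$. Leaves are at squared distance $2+2/s$ from one another.

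Adding a leaf saves $w<\lambda$. After at most $s$ leaves are added, removing the center still costs at least $w(1+2/s)$, which exceeds $\lambda$ for large $r$. So (T1) and (T2) hold here too.

**The ratio.** Place $s$ blocks and $E/r-E/t$ stars far apart, and give the points of $C$ a tiny positive weight. Consider the solution that consists of all points $b\mathbf 1_T$ and all leaves. Its size is

$$sE/t+(s+1)(E/r-E/t)=|C|,$$

and its cost tends to $sE$ as the weight of the points of $C$ tends to zero. The cost of $C$ is $sEa^2+(s+1)w(E/r-E/t)$. So the ratio is at least a quantity arbitrarily close to

$$a^2+(1+1/s)(w/r-w/t).$$

As $r\to\infty$, we have $w/r\to2a+2$ and $w/t\to a^2-2$, which proves the lemma. ∎

*Proof of Lemma 7.* Rescale and translate the given trap $(Y,C,\lambda)$ so that $Y$ has diameter $1$ and contains the origin. The trap inequalities are strict, so we may take $\lambda$ rational. Let $n$ be the number of distinct points of $Y$, and let $w_Y$ be their total weight. Take a large integer $L$, and let $\delta_0$ be the smaller of $1/L$ and the least nonzero distance in $Y$.

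**Parameters.** Let $\omega_{L+1}$ be the smallest of $1/L$, $\lambda$ and the weights in $C$. For $j=L,\dots,1$ in turn, choose a large integer $m_j$ and then a positive rational $\omega_j\le\omega_{j+1}$ such that

$$16w_Y/m_j<\delta_0^2\omega_{j+1},\qquad 16nLm_j\omega_j<\delta_0^2\omega_{j+1}.$$

Finally, choose a common multiple $m_0$ of $m_1,\dots,m_L$ with $16w_Y/m_0<\delta_0^2\omega_1$. Set $\tau_j=\delta_0^2\omega_{j+1}$.

**Layers.** Keep $C$ as it is. For each $x\in Y\setminus C$, introduce new orthonormal directions $e_{x,j,i}$, where $0\le j\le L$ and $0\le i<m_j$. Replace $x$ by the following points.

- Layer $Z_0$ receives $m_0$ *cloud points* of weight $w(x)/m_0$:
$$y_{x,t}=x+L^{-1/2}e_{x,0,t}+L^{-1}\sum_{j=1}^Le_{x,j,\,t\bmod m_j},\qquad 0\le t<m_0.$$
- Layer $Z_j$, for $1\le j\le L$, receives $m_j$ *helpers* $h_{x,j,i}=x+(j/L)e_{x,j,i}$ of weight $\omega_j$.

The resulting set $X$ lies in the ball of radius $\sqrt2$, so its squared distances are at most $8$. Its distinct points are at least $\delta_0$ apart, which gives (a). The helpers have total weight at most $1/L$.

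To prove (b), say that $y_{x,t}$ *owns* itself in layer $0$ and owns $h_{x,j,\,t\bmod m_j}$ in layer $j$. Every point of $Z_j$ that it does not own is at squared distance at least $2/L+j^2/L^2$ from it. Layer $Z_{j+1}$ always offers a point at least as close:

- for $j<L$, the owned helper in $Z_{j+1}$ is at squared distance $2/L+(j^2-1)/L^2$;
- for $j=L$, every point of $C$ is at squared distance at most $2/L+1$.

So removing $h\in Z_j$ from $A$ can hurt only the cloud points that own $h$ and the helpers in layers up to $j$. Therefore

$$\mathrm{loss}(h,A)\le8\Big(\frac{w_Y}{m_j}+n\sum_{i=1}^jm_i\omega_i\Big)<\tau_j.$$

**$X$ is still a trap.** Let $z\mapsto\bar z$ be the projection from $X$ onto $Y$. It does not increase distances. For a cloud point $y$ and any point $c$ of the original space, $\|y-c\|^2=\|\bar y-c\|^2+2/L$. Summing over the points of $X$ gives

$$\mathrm{loss}_X(z,C+z)\le\mathrm{loss}_Y(\bar z,C+\bar z)+(2w_Y+8)/L,$$

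$$\mathrm{loss}_X(c,C\cup I)\ge\mathrm{loss}_Y(c,C\cup\bar I)-2w_Y/L.$$

Likewise, $\mathrm{cost}(X,C)\ge\mathrm{cost}(Y,C)$. Optimal centers for $Y$ lie in its convex hull, so $\mathrm{OPT}_{|C|}(X)\le\mathrm{OPT}_{|C|}(Y)+(2w_Y+8)/L$. For large $L$, conditions (T1) and (T2) survive, and the ratio drops by at most $\varepsilon$. ∎

## Proofs from Section 4

*Proof of Lemma 14.* Order the pairs so that $(\ell_i-\sigma_i)^+$ is nonincreasing. Put $m_i=\min(\ell_i,\sigma_i)$ and $e_i=\min((\ell_i-\sigma_i)^+,\lambda)$. The hypothesis for $G=\{i\le3:\ell_i>\sigma_i\}$ gives

$$\sum_im_i+\sum_{i\ge4}e_i\ge\lambda.$$

Truncation is harmless here, because a truncated term equals $\lambda$ by itself.

Let $t=e_4$ and $t_i=\min(e_i,t)$. Then $e_i/(\lambda+3e_i)\ge t_i/(\lambda+3t)$, and $t_i>0$ implies $m_i=\sigma_i$. Hence

$$(\lambda+3t)\,\mathrm{pay}(\ell_i,\sigma_i)\ge(\lambda+3t)m_i+(\lambda-3\sigma_i)t_i\ge\lambda(m_i+t_i).$$

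Sum over $i$, using $\sum_it_i=3t+\sum_{i\ge4}e_i$. The right-hand sides add up to at least $\lambda(\lambda+3t)$. ∎

*Proof of Lemma 15.* Let $n$ be the total weight of $O$, and let $B=A/\eta+(\eta+2)V$. Let $c_1,c_2$ be the two centers nearest to $o$, at distances $D_1\le D_2$. Put $r=\mathrm{cost}(O,c_1)-A$. Lemma 3 gives $r\le B$.

Sending points to $c_1$ shows that $\sum_{c\ne c_1}\ell_c\le r$. Since $\mathrm{pay}(\ell,\sigma)\le\ell$, the total payment $\Pi$ satisfies

$$\Pi\le r+\mathrm{pay}(\ell_{c_1},\sigma).\tag{5}$$

If $\lambda\le3\sigma$, the last term is at most $\sigma$, and we are done. Otherwise, put $g=\lambda-3\sigma$ and $\Gamma=A-2V$, so that $0<g\le\Gamma$. From $e\le\min(\ell,\lambda)$ and $ge/(g+3e)\le(g+3e)/12$, we get

$$\mathrm{pay}(\ell,\sigma)\le\sigma+\min\big(\Gamma/4,\ \ell/4+\Gamma/12\big).\tag{6}$$

We also have $B\ge0.309\,\Gamma+5.85\,V$ and, by Lemma 1, $nD_1^2=\Gamma+V+r$.

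**Case 1: $r\le0.059\,\Gamma+5.85\,V$.** Inequalities (5) and (6) give $\Pi\le\sigma+r+\Gamma/4\le\sigma+B$.

**Case 2: $V+r\ge\Gamma/7$.** Then $nD_1^2\ge8\Gamma/7$. By the Cauchy–Schwarz and triangle inequalities, every $x\in O$ satisfies

$$\frac{d(x,S)^2}{\eta}+(\eta+2)\|x-o\|^2\ge\frac{D_1^2}{\eta+1/(\eta+2)}\ge\frac{7D_1^2}{24}\ge\frac{\Gamma}{3n}.$$

Let $f_c$ be the fraction of the weight of $O$ that $c$ serves. Let $B_c$ be the weighted sum of the left-hand side over those points. Then $\sum_cB_c=B$ and $B_c\ge f_c\Gamma/3$. Centers with $f_c=0$ receive nothing, and we ignore them. Define

$$z_c=\frac{3\ell_c}{\lambda+3(\ell_c-\sigma)^+},\qquad \pi_c=\frac{\lambda z_c}3=\Big(\sigma+\frac g3\Big)z_c.$$

The number $\pi_c$ is the payment computed without truncating $e$, so $\pi_c\ge\mathrm{pay}(\ell_c,\sigma)$. Moreover,

$$\pi_c\le(1-\nu)\ell_c+\nu\sigma\qquad\text{for all }\nu\in[0,z_c].\tag{7}$$

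Indeed, if $\ell_c\le\sigma$, then $\pi_c=\ell_c$. Otherwise, the right-hand side decreases in $\nu$ and equals $\pi_c$ at $\nu=z_c$.

If $\sum_cz_c\le1$, then $\Pi\le\sigma+\Gamma/3\le\sigma+B$. Otherwise, by continuity, there is $t\in(0,1]$ such that the numbers $\nu_c=\min(z_c,f_c/t)$ sum to $1$. Put $\omega_c=t\nu_c/f_c\le1$, and multiply the weights of the points served by $c$ by $\omega_c$.

A random point of the reweighted set is served by $c$ with probability $\nu_c$. Apply Lemma 3 to this set, with $z=o$. This yields $\sum_c\omega_c(1-\nu_c)\ell_c\le\sum_c\omega_cB_c$. By (7),

$$\sum_c\omega_c\pi_c\le\sum_c\omega_cB_c+\sigma\sum_c\omega_c\nu_c.\tag{8}$$

Next, $\sum_c\omega_cf_c=t$, so Jensen's inequality gives $\sum_c\omega_c\nu_c=\sum_c\omega_c^2f_c/t\ge t$. Therefore

$$\sum_c(1-\omega_c)\nu_c\le1-t=\sum_c(1-\omega_c)f_c.$$

Whenever $\omega_c<1$, we have $\nu_c=z_c$. It follows that

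$$\sum_c(1-\omega_c)\pi_c=\Big(\sigma+\frac g3\Big)\sum_c(1-\omega_c)\nu_c\le\sigma\sum_c(1-\omega_c)\nu_c+\sum_c(1-\omega_c)B_c.$$

Adding this to (8) gives $\Pi\le\sigma+B$.

**Case 3: $0.059\,\Gamma+5.85\,V<r<\Gamma/7-V$.** Here $V>0$, since $V=0$ forces $r=0$. Rescale so that $V=1$.

We first show that $c_2$ is almost as close to $o$ as $c_1$ is. Suppose $D_2>D_1$. Let $x$ be served by a center $c\ne c_1$ at distance $D\ge D_2$ from $o$. Then

$$\|x-c_1\|^2-\|x-c\|^2\le(D+D_1)\big(2\|x-o\|-(D-D_1)\big)\le\frac{D+D_1}{D-D_1}\|x-o\|^2\le\frac{D_2+D_1}{D_2-D_1}\|x-o\|^2.$$

Summing over $x$ gives $D_2\le D_1(r+1)/(r-1)$, which also holds if $D_2=D_1$. Since $nD_1^2<8\Gamma/7$,

$$\ell_{c_1}\le\mathrm{cost}(O,c_2)-A=r+n(D_2^2-D_1^2)\le r+\frac{4r}{(r-1)^2}\,nD_1^2\le r+\frac{32\,\Gamma}{7(r-2)}.$$

By (5), (6) and the two bounds on $r$,

$$\Pi-\sigma\le\frac{5r}4+\frac\Gamma{12}+\frac{8\Gamma}{7(r-2)}\le\frac{11}{42}\Gamma-\frac54+\frac{8\Gamma/7}{0.059\,\Gamma+3.85}.$$

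The last fraction is at most $0.047\,\Gamma+7.1$, because Cauchy–Schwarz gives

$$(0.047\,\Gamma+7.1)(0.059\,\Gamma+3.85)\ge\big(\sqrt{0.047\cdot3.85}+\sqrt{7.1\cdot0.059}\big)^2\,\Gamma\ge1.15\,\Gamma\ge\frac{8\Gamma}7.$$

Hence $\Pi-\sigma\le0.309\,\Gamma+5.85\le B$. ∎
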